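\documentclass[12pt,a4paper]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{exm}{Example}[section]
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\TD}{\mathcal{T}_{\mathcal{D}}}
\newcommand{\hS}{\widehat{\mathcal{S}}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\be}{\bm{\epsilon}}

\title{\bf\large CONDITIONAL VARIABLE SCREENING FOR ARBITRARY DESIGNS:\\ A SQUARE-ROOT LAW FOR PRIOR INFORMATION}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Efficient screening methods for linear models, whether conditional or not, need restrictions on the correlations among predictors. In this article, we show that prior knowledge of active predictors can replace these restrictions. The design and the coefficients are arbitrary, and $t_d$ of the $t$ active predictors, chosen at random, are unknown. We introduce delayed conditional screening (DCS), which holds the known predictors back and releases them gradually as probes. If only their indices are known and $t\geq(2t_d)^{H+1+\eta}$, DCS achieves sure screening with a model size proportional to the $H$-th root of the condition number, for any fixed $H$ and $\eta>0$. If their effect sizes are also known up to a constant factor, then $2t_d\leq t^{1/2-\eta}$ suffices and the dependence on the condition number is polylogarithmic. The exponent $1/2$ is optimal among methods that, like DCS, scan the predictors with limited memory: when $t_d/\sqrt t\to\infty$, every such method fails on some Gaussian model.
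\end{abstract}

\section{Introduction}

Regression problems in genomics, economics and imaging often involve many more predictors than observations. When few predictors are active, penalized methods such as the LASSO \citep{lasso} and the SCAD \citep{scad} can identify them. Variable screening prepares the ground for these methods by cheaply discarding most predictors while retaining every active one, a guarantee known as the sure screening property.

The main obstacle to screening is correlation. Sure independence screening \citep[SIS]{sis} needs each active predictor to be marginally correlated with the response. Forward regression \citep[FR]{fr} and high dimensional ordinary least squares projection \citep[HOLP]{holp} were studied as ways around this requirement, under assumptions on the eigenvalues of the covariance matrix $\Sigma$ of the predictors.

Another approach is to exploit active predictors found in earlier studies. \citet{csis} rank the remaining predictors by their contributions given the known ones, and \citet{vl} use a known part of the support in compressed sensing. Our starting point is the work of \citet{zjl}. Their method COLP projects out the known predictors and applies HOLP, and their method FOLP iterates this step. The aim is to protect screening from both strong correlations and large coefficients. Their theory nevertheless assumes that $\mathrm{cond}(\Sigma)=O(n^{\xi_\lambda})$ with $\xi_\lambda<1/5$, where $n$ is the sample size. This is the restriction placed on HOLP, which uses no prior information. It is natural to ask whether prior information can remove it, and how much is needed.

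The restriction is computational. Best subset selection succeeds whenever the active predictors are identifiable, but the sample size required by efficient methods is in general linear in a condition number \citep{kkmr23}; see \citet{zwj} and \citet{lmw} for related barriers. The known ways past it assume something about the model. \citet{kkmr23,kkmr24} treat covariance matrices with a few outlying eigenvalues or a few latent factors. The closest result to ours is due to \citet{cms}, who obtain a prediction error of order $n^{-1/2}$ for every design, provided that the support is a uniformly random set. For a worst-case design together with worst-case coefficients, they describe the problem as open.

In this paper, the design and the coefficients are both worst-case, and they may be chosen together so that active predictors cancel almost exactly. The only randomness required is that the $t_d$ unknown active predictors form a random subset of all $t$ active ones. We introduce delayed conditional screening (DCS) and prove three results, which we summarize for a dimension $p$ that is polynomial in $t$.
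\begin{enumerate}[nosep,leftmargin=*]
\item If only the indices of the known predictors are given and $t\geq(2t_d)^{H+1+\eta}$, then DCS screens to a model of size about $t^3B^{2/H}$. Here $B$ bounds the largest signal-to-noise ratio of a single term, and $B^2=O(n\,\mathrm{cond}(\Sigma))$ in the usual Gaussian setting. Every finite $\xi_\lambda$ can therefore be handled.
\item If the effect sizes of the known predictors are given up to a constant factor, then $2t_d\leq t^{1/2-\eta}$ suffices, and the model size is $t^3$ times a power of $\log(tB)$.
\item If $t_d/\sqrt t\to\infty$, then no method whose memory times number of passes is $o(p)$ can screen to a model of size $o(p)$, even if the known coefficients are given exactly. This bound needs no complexity assumption.
\end{enumerate}
The first two results also yield exact selection and a prediction error of order $1/n$. To our knowledge, they are the first to show that prior information can overcome arbitrary ill-conditioning. They require most of the active predictors to be known, and the third result shows that methods with limited memory cannot avoid this.

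Several ingredients are borrowed. We make the predictors spread out in the spirit of \citet{forster}. We do so by conditioning, with a potential argument related to those of \citet{rt} and \citet{cms}, and we reweight candidates multiplicatively as in \citet{clarkson}. The lower bound adapts the rectangle argument for set disjointness \citep{razborov} and its use for data streams \citep{ams}. The new ingredient is the gradual release of known predictors as probes, in a way that keeps the unreleased ones exchangeable with the unknown ones. No theorem on HOLP or COLP is used.

Section \ref{sec:method} describes DCS, and Section \ref{sec:theory} states its sure screening property. Section \ref{sec:lower} gives the lower bound, and Section \ref{sec:conclusion} lists what remains open. The proofs are in the appendix.

\section{A new conditional variable screening method: DCS}\label{sec:method}

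We work with the linear model
\[Y=X\bb+\be,\]
where $X\in\mathbb{R}^{n\times p}$ has columns $X_1,\cdots,X_p$. The true model $\cT=\{j:\beta_j\neq0\}$ has size $t\geq3$. The prior information is a set $\cC\subset\cT$ of size $t_c$, and the remaining true model $\TD=\cT-\cC$ has size $t_d=t-t_c\geq1$. For an index set $\cS$, we write $P_\cS$ for the orthogonal projection on the span of $\{X_j\}_{j\in\cS}$, and $M_\cS=I_n-P_\cS$.

COLP and FOLP see the data only through $M_\cC X$ and $M_\cC Y$. The following example shows what this projection can lose.

\begin{exm}\label{exm}
Take any Gaussian linear model with active predictors $x_1,\cdots,x_q$. Replace each $x_i$ by $g\geq2$ shares
\[x_{i,k}=x_i/g+\omega(z_{i,k}-\bar z_i),\qquad k=1,\cdots,g,\]
where the $z_{i,k}$ are new independent standard normal variables and $\bar z_i$ is their average over $k$. Give each share the coefficient $\beta_i$, so that the response is unchanged. Suppose that $\cC$ contains all shares except one for each $i$. The projection $M_\cC$ has the same effect on the missing share as on $x_i$, and as $\omega\to\infty$ the known shares become independent of the original variables. In the limit, the projected data are $n-t_c$ observations from the original model.
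\end{exm}

Thus the projected problem can be an arbitrary sparse regression problem, however many active predictors are known. Before the projection, on the other hand, each missing share has correlation close to $-1/(g-1)$ with the known shares of the same predictor. This reflects a general fact. If a large term $\beta_iX_i$ is nearly orthogonal to the residual, then other active terms cancel it, and one of them is correlated with $X_i$. A known active predictor can therefore serve as a \emph{probe} that points to $X_i$.

A probe also points to many inactive predictors, and the correlations change whenever the conditioning set grows. Hence probing has to be repeated, and we hold known predictors in reserve for this purpose.

\subsection{The algorithm}

The inputs are a noise level $\zeta>0$ and a signal bound $B\geq2$, both specified in Section \ref{sec:theory}, and parameters $H,R\in\mathbb{N}$ and $G_0\geq2$. The algorithm has $H$ phases, each of $L=\lceil\log t\rceil$ rounds. Put
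\begin{gather*}
J=HL,\qquad \mu=p^{1/R},\qquad G=G_0B^{1/H},\qquad \tau=\frac1{2tG},\qquad \theta_h=4\zeta B^{1-h/H},\\
d_0=\left\lceil H\tau^{-2}+2(1+\mu t\tau^{-2})\{1+2\log(tB)\}\right\rceil,\qquad d=t+d_0.
\end{gather*}
DCS maintains a conditioning set $\cS$, which only grows, and weights $w_1,\cdots,w_p$. Predictor $j$ is \emph{live} if $\|M_\cS X_j\|>\|X_j\|/(tB)$, and then we write $\bm u_j=M_\cS X_j/\|M_\cS X_j\|$. The \emph{score} of a live predictor $j$ is
\[\sum_{l\text{ live}}w_l(\bm u_l^\top\bm u_j)^2.\]

To initialize, set $\cS=\emptyset$ and $w_j=1/p$. Draw $t$ independent standard exponential variables, and assign the $t_c$ smallest to the members of $\cC$ in random order. The value $E_l$ assigned to $l$ is called its \emph{clock}. Each round of phase $h$ consists of three steps.
\begin{enumerate}[leftmargin=*]
\item (Selection) While some live $j$ has $|\bm u_j^\top Y|\geq\theta_h$ or has score at least $1$, add the first such $j$ to $\cS$. Afterwards, call two distinct live predictors $j$ and $l$ \emph{neighbors} in this round if $|\bm u_j^\top\bm u_l|\geq\tau$.
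\item (Release) Charge each unreleased $l\in\cC$ an amount $\lambda_l\in[0,1]$. Release $l$ if its total charge now exceeds $E_l$.
\item (Probing) Multiply $w_j$ by $\mu$ for each $j$ that has at least one neighbor released in this round. Then add the released predictors to $\cS$.
\end{enumerate}
The algorithm stops early if Step 1 is about to make more than $d_0$ additions in total. Its output is $\hS=\cS\cup\cC$, so $|\hS|\leq d$ always holds. All scores are quadratic forms in one $n\times n$ matrix, and the cost is $O\{n^2p(d+J)\}$ arithmetic operations.

\subsection{Two release schedules}

The charges depend on the kind of prior information and on a constant $0<\eta\leq1/4$.

\medskip\noindent\textbf{Schedule I (indices only).} Fix $H$ and take $G_0=2$. Every charge equals $\Lambda/J$, where
\[s=t^{1/(H+1+\eta)},\qquad \Lambda=\log(t/s).\]
Each phase ends with a \emph{sweep}, which adds to $\cS$ every unreleased member of $\cC$ that had a neighbor in $\cC$ in each round of the phase.

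\medskip\noindent\textbf{Schedule II (rough effect sizes).} Suppose that for $l\in\cC$ we are given $b_l$ with $|\beta_l|\leq b_l\leq A|\beta_l|$. Take $H=\lceil\log_2B\rceil$, $\alpha=\eta/\{2\log(eA)\}$ and $G_0=2J^{1/\alpha}$. A live predictor $l$ is charged
\[\lambda_l=\phi\left(\frac{b_l\|M_\cS X_l\|}{\theta_h}\right),\qquad \phi(x)=\min\left\{1,\frac{(x/2)^\alpha}{J}\right\},\]
and the others are charged nothing. There is no sweep. For the analysis of this schedule, we put $s=t^{1/2-\eta}$ and again $\Lambda=\log(t/s)$.

\section{Theoretical performance of DCS}\label{sec:theory}

\subsection{The sure screening property of DCS}

We use the following assumptions, the last of which concerns Schedule II only.
\begin{enumerate}[nosep,label=(A\arabic*),align=left,leftmargin=*]
\item $X$, $\bb$ and $\be$ are fixed, $t$ is known, and $\TD$ is a uniformly random subset of $\cT$ of size $t_d$.
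\item $|\beta_j|\,\|X_j\|\leq B\zeta$ for all $j$, and $\|P_\cF\be\|\leq\zeta$ for all $\cF$ with $|\cF|\leq d+1$.
\item There are fixed numbers $b_j$, $j\in\cT$, with $|\beta_j|\leq b_j\leq A|\beta_j|$. Those with $j\in\cC$ are given.
\end{enumerate}

\medskip
Random designs and errors that are independent of $\cC$ are covered by conditioning. If only an upper bound on $t_d$ is known, one can run DCS for each candidate value and merge the outputs. Assumption (A2) merely defines $B$ and $\zeta$. For independent centered errors with sub-Gaussian norm $\sigma$, one may take $\zeta=O(\sigma\sqrt{d\log p})$ with high probability. Assumption (A3) asks for nothing beyond the indices when the nonzero coefficients are of a common known order. No assumption involves the correlations among predictors.

The two theorems below say that every active term is explained by the selected model, up to the noise level.

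\begin{thm}\label{thm1}
Fix $H\in\mathbb{N}$ and $0<\eta\leq1/4$. There are constants $c,C>0$, depending only on $H$ and $\eta$, with the following property. Suppose that (A1) and (A2) hold and
\[t\geq(2t_d)^{H+1+\eta}.\]
Then DCS with Schedule I and $R=\lceil c\log t\rceil$ has $d\leq Ct^3B^{2/H}p^{1/R}\log(tB)$, and
\[P\left(\max_{j\in\cT}|\beta_j|\,\|M_{\hS}X_j\|\leq8\zeta\right)\geq1-Ct^{-c}.\]
\end{thm}

\begin{thm}\label{thm2}
Fix $A\geq1$ and $0<\eta\leq1/4$. There are constants $c,C>0$, depending only on $A$ and $\eta$, with the following property. Suppose that (A1)--(A3) hold and
\[2t_d\leq t^{1/2-\eta}.\]
Then DCS with Schedule II and $R=\lceil c\log t\rceil$ has $d\leq t^3p^{1/R}\{\log(tB)\}^C$ and $G_0\leq\{\log(tB)\}^C$, and
\[P\left(\max_{j\in\cT}|\beta_j|\,\|M_{\hS}X_j\|\leq4G_0\zeta\right)\geq1-Ct^{-c}.\]
\end{thm}

The factor $p^{1/R}$ is $p^{o(1)}$ whenever $t\to\infty$, and it is bounded when $p$ is polynomial in $t$. Since $G_0=2$ in Schedule I, both theorems concern the same event, which has the following consequences.

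\begin{cor}\label{cor1}
On the event in Theorem \ref{thm1} or \ref{thm2}, least squares on $\hS$ satisfies
\[n^{-1}\|P_{\hS}Y-X\bb\|^2\leq(4G_0t_d+1)^2\zeta^2/n.\]
Suppose in addition that
\begin{equation}\label{ident}
|\beta_j|\,\|M_\cF X_j\|>4G_0\zeta\quad\text{for all }j\in\TD\text{ and all }\cF\not\ni j\text{ with }|\cF|\leq d.
\end{equation}
Then $\TD\subset\hS$, and in fact $\TD=\{j\in\hS-\cC:\|(P_{\hS}-P_{\hS-\{j\}})Y\|>\zeta\}$.
\end{cor}

Condition \eqref{ident} is an identifiability condition: no unknown active term can be imitated, up to the noise, by $d$ other predictors. For a Gaussian design it reduces to a bound on $\beta_j^2\,\mathrm{var}(x_j|\bm x_{-j})$, the increase in residual variance caused by dropping $x_j$. We state the result on the polynomial scale used in the screening literature.

\begin{cor}\label{cor2}
Let the rows of $X$ be independent $N(\bm0,\Sigma)$ vectors, where $\Sigma$ has unit diagonal. Let the errors be i.i.d., centered, independent of $X$ and of bounded sub-Gaussian norm. Let $\TD$ be as in (A1) and independent of the data. Suppose that $\mathrm{var}(y)=O(1)$ and
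\[n<p\leq n^{\xi_p},\quad \mathrm{cond}(\Sigma)\leq n^{\xi_\lambda},\quad t\asymp n^{\xi_t},\quad \min_{j\in\cT}\beta_j^2\,\mathrm{var}(x_j|\bm x_{-j})\gtrsim n^{-\xi_v},\]
where $\xi_t>0$, $\xi_v\geq0$, $3\xi_t+\xi_v<1$, and the constants $\xi_p$ and $\xi_\lambda$ are arbitrary. Then DCS, followed by the rule in Corollary \ref{cor1}, recovers $\TD$ exactly with probability tending to one in each of the following cases.
\begin{enumerate}[nosep,label=(\alph*)]
\item $t\geq(2t_d)^{H+2}$ for a fixed integer $H>(1+\xi_\lambda)/(1-3\xi_t-\xi_v)$.
\item (A3) holds with fixed $A$, and $2t_d\leq t^{1/2-\eta}$ for a fixed $\eta>0$.
\end{enumerate}
\end{cor}

In particular, the condition number may be any power of the sample size.

\subsection{Biased prior information}

Earlier studies may find some active predictors more readily than others. It is enough that no group of active predictors is very likely to be missed.

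\begin{prop}\label{prop:bias}
Replace the uniform distribution in (A1) by any distribution on subsets of size $t_d$ such that
\[P(\mathcal I\subset\TD)\leq(K/t)^{|\mathcal I|}\quad\text{for all }\mathcal I\subset\cT,\]
and give the members of $\cC$ independent standard exponential clocks. Then Theorems \ref{thm1} and \ref{thm2} hold with $2t_d$ replaced by $K^2$.
\end{prop}

The algorithm need not know this distribution. Example \ref{exm} is covered, with $K=q$, when the missing shares are chosen independently and uniformly.

\section{The necessary amount of prior information}\label{sec:lower}

SIS, FR, HOLP, COLP and FOLP scan the predictors a number of times while storing some selected columns and a few $n\times n$ matrices. The next definition describes such methods when they are run in finite precision.

\begin{defi}
An \emph{$(r,m)$-screener} has a memory of $m$ bits. It reads the columns $X_j$, $j\notin\cC$, in increasing order of $j$, and does so $r$ times. After each column, it updates its memory by an arbitrary measurable rule. At the end, it outputs a set $\hS$. The updates and the output may use $Y$, $\cC$, $X_\cC$, the exact coefficients $\bb_\cC$ and independent random numbers, at no cost in memory.
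\end{defi}

\begin{prop}\label{prop:stream}
The conclusion of Corollary \ref{cor2} is attained by a finite precision version of DCS that is an $(r,m)$-screener with $r=O(n)$ and $m=O(n^2\log n)$.
\end{prop}

\begin{thm}\label{thm3}
Let $n\geq2$, and let $t$ and $p$ be even with $t\leq p/2$. Consider any $(r,m)$-screener that outputs at most $d$ indices. There is a Gaussian linear model in which $\Sigma$ has unit diagonal, the errors are standard normal, the $t$ nonzero coefficients have equal absolute values, and
\[\mathrm{var}(y)=2,\qquad \mathrm{cond}(\Sigma)\leq n^2,\qquad \min_{j\in\cT}\beta_j^2\,\mathrm{var}(x_j|\bm x_{-j})\geq1/t,\]
such that, for a uniformly random $\TD$ of size $t_d$,
\[P\left(\TD\subset\hS\right)\leq\exp\left\{-\frac{t_d(t_d-1)}{2t}\right\}+\sqrt{\frac2n}+\frac{4d}p+\sqrt{\frac{8rm}p}.\]
\end{thm}

To compare the two sides, take $t\asymp n^{\xi_t}$ with $0<\xi_t<1/4$ and $p\asymp n^{\xi_p}$ with $\xi_p>3$. The models of Theorem \ref{thm3} then satisfy the conditions of Corollary \ref{cor2} with $\xi_v=\xi_t$. If $2t_d\leq t^{1/2-\eta}$, DCS recovers every model in this class with $rm=o(p)$. If $t_d/\sqrt t\to\infty$, every screener with $rm=o(p)$ and $d=o(p)$ has worst-case success probability tending to zero. The transition therefore occurs at $t_d=t^{1/2+o(1)}$.

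\section{Concluding remarks}\label{sec:conclusion}

Known active predictors carry information that is lost when they are projected out at the start. Released gradually, they allow sure screening for arbitrary designs and coefficients. With rough effect sizes and limited memory, the number of active predictors that may be missing is about the square root of the number known.

Several questions remain. We do not know whether the exponent $H+1$ is needed when only indices are given. The factor $t^3$ in the model size is unlikely to be optimal, and the factor $p^{1/R}$ restricts $\log p$ to at most the order $(\log n)^2$ if the model is to be smaller than the sample. Theorem \ref{thm3} concerns limited memory, so it leaves open whether a polynomial time method that searches over small groups of predictors can pass the square-root threshold. Finally, our parameters are chosen for the proofs, and we have not studied DCS numerically.

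\section*{Appendix}
\appendix
\section{Preliminaries}

We analyze an \emph{ideal run}. In it, all members of $\cT$ receive independent standard exponential clocks, and $\cT$ replaces $\cC$ in the release step and in the sweep. The ideal run does not depend on $\cC$, and it has $|\cS|\leq d$ throughout. We will show that it usually coincides with the real run. All statements in this section concern the ideal run under (A2).

With a view to Proposition \ref{prop:stream}, we allow Step 1 to be inexact. It may add, by a fixed rule, any live predictor with score at least $1/2$, provided that all scores are below $1$ when it ends.

For $i\in\cT$, let $a_i=|\beta_i|\,\|M_\cS X_i\|$, which never increases. If $i$ is not live, then $a_i\leq\zeta/t$. Let $\cN(i)$ be the set of neighbors of $i$ in $\cT$ in the current round; it is empty if $i$ is not live. We say that phase $h$ is \emph{successful} if it is completed and ends with $\max_ia_i\leq G_0\theta_h$. Initially, $\max_ia_i\leq B\zeta\leq G_0\theta_0$. Since $G_0\theta_{h-1}=G\theta_h$, the success of all earlier phases implies
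\begin{equation}\label{ceiling}
\max_{i\in\cT}a_i\leq G\theta_h\quad\text{throughout phase }h.
\end{equation}

\begin{lem}\label{lem:weights}
Each weight is multiplied at most $R$ times. The number of predictors added because of their scores is at most $2(1+\mu t\tau^{-2})\{1+2\log(tB)\}$.
\end{lem}
\begin{proof}
After $R$ multiplications, $w_j=1$. The score of a live predictor is at least its weight, so $j$ is not live after the next selection step. It then never has a neighbor again.

After a selection step, each live predictor has score below $1$, so its neighbors have total weight at most $\tau^{-2}$. There are at most $t$ releases. Hence $\sum_jw_j\leq1+\mu t\tau^{-2}$ at all times.

Put $\psi_j=\max\{0,\,1+2\log(tB\|M_\cS X_j\|/\|X_j\|)\}$, with $\psi_j=0$ if $M_\cS X_j=\bm0$. Then $0\leq\psi_j\leq1+2\log(tB)$, and $j$ is live exactly when $\psi_j>1$. The potential $\sum_jw_j\psi_j$ is nonnegative and increases only when weights do. Its initial value and all its increases therefore sum to at most $(1+\mu t\tau^{-2})\{1+2\log(tB)\}$.

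Adding a live $j$ to $\cS$ multiplies $\|M_\cS X_l\|^2$ by $1-x$, where $x=(\bm u_l^\top\bm u_j)^2$. For live $l$, this lowers $\psi_l$ by $\min\{\psi_l,-\log(1-x)\}\geq x$. So the potential falls by at least the score of $j$, which is at least $1/2$.
\end{proof}

\begin{lem}\label{lem:block}
If all phases before phase $h$ are successful, then the run does not stop early in phase $h$. After each selection step of this phase,
\begin{equation}\label{block}
a_i\leq2\theta_h+\sum_{l\in\cN(i)}a_l\quad\text{for all }i\in\cT.
\end{equation}
\end{lem}
\begin{proof}
Each $\bm u_j$ lies in the span of at most $d+1$ columns, so $|\bm u_j^\top\be|\leq\zeta\leq\theta_h/4$. Adding a predictor with $|\bm u_j^\top Y|\geq\theta_h$ thus lowers $\|M_\cS X\bb\|^2$ by $(\bm u_j^\top X\bb)^2\geq\theta_h^2/4$. By \eqref{ceiling}, $\|M_\cS X\bb\|\leq tG\theta_h$ at the start of the phase. So there are at most $4t^2G^2=\tau^{-2}$ such additions in this phase, and likewise in each earlier one. This count and that of Lemma \ref{lem:weights} would also apply to a $(d_0+1)$-th addition. Their sum is at most $d_0$, so no such addition is attempted.

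Inequality \eqref{block} is clear if $i$ is not live. If $i$ is live, we expand
\[\bm u_i^\top Y=\sum_{l\in\cT}\beta_l\,\bm u_i^\top M_\cS X_l+\bm u_i^\top\be.\]
In absolute value, the left side is below $\theta_h$ and the term $l=i$ equals $a_i$. The error contributes at most $\zeta$, and so do all predictors that are not live together. The other live predictors outside $\cN(i)$ contribute at most $t\tau G\theta_h=\theta_h/2$. Each $l\in\cN(i)$ contributes at most $a_l$. Since $2\zeta\leq\theta_h/2$, the claim follows.
\end{proof}

Let $\Lambda_i(k)$ be the total charge of $i$ in the first $k$ rounds. Let $\Gamma_i(k)$ be the sum, over the same rounds, of $\min\{1,\sum_{l\in\cN(i)}\lambda_l\}$. The next lemma shows that the charges of the neighbors count almost as much as a predictor's own. This doubling is the origin of the square root.

\begin{lem}\label{lem:mart}
Let $0<\kappa<1$ and $z=(1-\kappa)/2$. For every $i\in\cT$ and every real $x$,
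\[P\big(\text{for some }k,\ i\text{ is unreleased after round }k\text{ and }\Lambda_i(k)+\kappa\Gamma_i(k)\geq x\big)\leq z^{-R}e^{-x}.\]
\end{lem}
\begin{proof}
Let $\pi_i(k)$ be the number of multiplications of $w_i$ in the first $k$ rounds, and define
\[Z_k=\mathbf 1\{i\text{ is unreleased after round }k\}\exp\{\Lambda_i(k)+\kappa\Gamma_i(k)\}\,z^{\pi_i(k)},\]
which is held constant if the run stops. The releases before round $k$ determine the neighbors and the charges in round $k$. Given these releases, the lack of memory of the exponential distribution shows that unreleased predictors are released independently, with probabilities $1-e^{-\lambda_l}$.

Suppose that $Z_{k-1}>0$. The factor of $Z_k/Z_{k-1}$ that concerns $i$ itself has conditional mean $e^{-\lambda_i}e^{\lambda_i}=1$. Put $v=\min\{1,\sum_{l\in\cN(i)}\lambda_l\}$. Independently of $i$, some neighbor is released with probability at least $1-e^{-v}$. The remaining factor therefore has conditional mean at most
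\[e^{\kappa v}\{e^{-v}+z(1-e^{-v})\}=e^{-2zv}\{1+z(e^v-1)\}\leq e^{-2zv}(1+2zv)\leq1,\]
because $e^v-1\leq2v$ on $[0,1]$. So $Z_k$ is a nonnegative supermartingale with $Z_0=1$. Since $\pi_i(k)\leq R$ by Lemma \ref{lem:weights}, the event in the statement implies $\max_kZ_k\geq z^Re^x$. The maximal inequality completes the proof.
\end{proof}

\section{Proof of the main theorems}

Let $\cU=\{i\in\cT:E_i>\Lambda\}$. Its size is binomial with mean $te^{-\Lambda}=s$. Call the vector of clocks $(E_i)_{i\in\cT}$ \emph{good} if it has two properties:
\begin{enumerate}[nosep,label=(\roman*)]
\item every phase of the ideal run is successful;
\item for every choice of $\TD\subset\cU$, the real run with clocks $(E_l)_{l\in\cC}$ has the same conditioning sets and weights as the ideal run.
\end{enumerate}

\begin{lem}\label{lem:I}
Under Schedule I, the clocks are good with probability at least
\[1-H(L+1)(8H/\eta)^Rs^{-\eta/(2H)}.\]
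\end{lem}
\begin{proof}
We prove (i) by induction on $h$. By Lemma \ref{lem:block}, phase $h$ is completed. Suppose that $a_i>2\theta_h$ after its sweep. Then $i\notin\cS$, so $i$ is unreleased. Also $a_i>2\theta_h$ during the whole phase, so \eqref{block} shows that $\cN(i)\neq\emptyset$ in each of its rounds. The sweep has therefore added $i$ to $\cS$, a contradiction. Hence (i) always holds.

For each predictor $i$ swept in phase $h$, we name at most $L+1$ \emph{witnesses}: $i$ itself, and the first member of $\cN(i)$ in each round of the phase. We claim that (ii) holds if no witness belongs to $\cU$. Let $\TD\subset\cU$, and suppose that the two runs agree so far. The selection step does not use $\cC$. Total charges never exceed $\Lambda$, so the ideal run releases no member of $\TD$, and the release and probing steps agree. Every predictor in the real sweep is in the ideal sweep. The converse holds because all witnesses belong to $\cC$. This proves the claim.

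A predictor $i$ swept in phase $h$ is unreleased after round $hL$. It has $\Lambda_i(hL)=h\Lambda/H$ and $\Gamma_i(hL)\geq\Lambda/H$. Lemma \ref{lem:mart} with $\kappa=1-\eta/(4H)$ bounds the expected number of witnesses of phase $h$ by
\[(L+1)\,t\,(8H/\eta)^Re^{-(h+\kappa)\Lambda/H}.\]
These witnesses are determined by the releases in the first $hL$ rounds. Given those releases, each predictor belongs to $\cU$ with probability at most $e^{-(H-h)\Lambda/H}$. Summing over $h$, the expected number of witnesses in $\cU$ is at most
\[H(L+1)(8H/\eta)^R\,s\,e^{-\kappa\Lambda/H}.\]
Finally, $e^{\Lambda/H}=s^{1+\eta/H}$ and $\kappa(1+\eta/H)\geq1+\eta/(2H)$.
\end{proof}

\begin{lem}\label{lem:II}
Under Schedule II and (A3), the clocks are good with probability at least $1-e^3(4/\eta)^Rt^{-\eta}$.
\end{lem}
\begin{proof}
Here $\Lambda=(1/2+\eta)\log t\leq L$. We may assume that $\Lambda>1$, since otherwise the bound is negative. Call round $k$ \emph{critical} if some $i$ is unreleased after it and has $\Lambda_i(k)\geq\Lambda-1$.

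Suppose that phase $h$ is completed but ends with $a_i>G_0\theta_h$ for some $i$. Then $i$ was live and unreleased throughout the phase. Since $\phi(G_0)=1$, it was charged $1$ in each of the $L$ rounds, so round $hL$ is critical. By induction and Lemma \ref{lem:block}, all phases completed before the first critical round are successful, and \eqref{block} holds up to and including that round.

If no round is critical, then (i) follows. Moreover, every unreleased predictor then enters each round with a total charge below $\Lambda-1$. So no member of $\cU$ is released, and (ii) follows. It remains to bound the probability of a critical round.

The function $\phi$ is nondecreasing and concave with $\phi(0)=0$, so it is subadditive. With $\rho=A^\alpha\leq e^{\eta/2}$, every live $l\in\cT$ satisfies $\phi(a_l/\theta_h)\leq\lambda_l\leq\rho\,\phi(a_l/\theta_h)$. Thus \eqref{block} gives
\[\lambda_i\leq\rho\bigg\{\phi(2)+\phi\bigg(\sum_{l\in\cN(i)}\frac{a_l}{\theta_h}\bigg)\bigg\}\leq\rho\bigg[\frac1J+\min\bigg\{1,\sum_{l\in\cN(i)}\lambda_l\bigg\}\bigg].\]
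Summing up to the first critical round $k$, we get $\Lambda_i(k)\leq\rho\{1+\Gamma_i(k)\}$. Take $\kappa=1-\eta/2$, so that $\kappa/\rho\geq1-\eta$. The predictor $i$ that makes round $k$ critical then satisfies
\[\Lambda_i(k)+\kappa\Gamma_i(k)\geq(2-\eta)\Lambda_i(k)-1\geq(2-\eta)\Lambda-3.\]
By Lemma \ref{lem:mart} and a union bound over $i$, this has probability at most $te^3(4/\eta)^Re^{-(2-\eta)\Lambda}$. The result follows from $(2-\eta)(1/2+\eta)\geq1+\eta$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm1} and \ref{thm2}]
Draw the ideal clocks, and let $\TD$ consist of the $t_d$ predictors with the largest ones. Then $\TD$ is uniformly distributed. Given $\TD$, the clocks on $\cC$ are the $t_c$ smallest of $t$ exponential variables in random order. This is exactly the joint distribution of the prior information and the clocks in the real run.

In both theorems the hypothesis reads $t_d\leq s/2$. By Chebyshev's inequality, $|\cU|\geq s/2$ with probability at least $1-4/s$, and then $\TD\subset\cU$. If the clocks are also good, the real run ends with
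\[\max_{j\in\cT}|\beta_j|\,\|M_{\hS}X_j\|\leq G_0\theta_H=4G_0\zeta.\]
Since $s$ is a fixed power of $t$, the failure probabilities in Lemmas \ref{lem:I} and \ref{lem:II} are at most $Ct^{-c}$ when $R=\lceil c\log t\rceil$ and $c$ is small enough. The bounds on $d$ follow from its definition. In Schedule I we have $G=2B^{1/H}$, and in Schedule II we have $G\leq2G_0=4J^{1/\alpha}$ with $J=O\{\log^2(tB)\}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bias}]
We use a second moment calculation for spread distributions, as in \citet{mnsz}. For the analysis, give each member of $\TD$ a clock equal to $\Lambda$ plus an independent standard exponential variable. Then $\TD\subset\cU$. With respect to independent standard exponential clocks, the resulting vector has density
\[f=\mathrm E_{\TD}\prod_{i\in\TD}e^\Lambda\mathbf 1\{E_i>\Lambda\}.\]
If $\TD'$ is an independent copy of $\TD$, the second moment of $f$ under the independent clocks is
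\[\mathrm E\,e^{\Lambda|\TD\cap\TD'|}=\sum_{\mathcal I\subset\cT}(e^\Lambda-1)^{|\mathcal I|}P(\mathcal I\subset\TD)^2\leq\left(1+\frac{e^\Lambda K^2}{t^2}\right)^t\leq e^{K^2/s}\leq e.\]
By the Cauchy--Schwarz inequality, the clocks fail to be good with probability at most $\sqrt{e\delta}$, where $\delta$ is the failure probability in Lemma \ref{lem:I} or \ref{lem:II}. We conclude as before, with a smaller $c$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
We have $\|P_{\hS}Y-X\bb\|\leq\sum_{j\in\TD}|\beta_j|\,\|M_{\hS}X_j\|+\|P_{\hS}\be\|$, which gives the first claim. If some $j\in\TD$ were outside $\hS$, then \eqref{ident} would fail for $\cF=\hS$. Hence $\cT\subset\hS$, and for $j\in\hS$,
\[\|(P_{\hS}-P_{\hS-\{j\}})X\bb\|=|\beta_j|\,\|M_{\hS-\{j\}}X_j\|.\]
This is zero for inactive $j$ and exceeds $8\zeta$ for $j\in\TD$. The error changes the norm by at most $\zeta$.
\end{proof}

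\begin{proof}[Proof of Corollary \ref{cor2} and Proposition \ref{prop:stream}]
Use Schedule I with $\eta=1/4$ in case (a), and Schedule II in case (b), where we may assume $\eta\leq1/4$. Take $B=n^{(1+\xi_\lambda)/2}\log n$ and $\zeta=\sqrt d\log n$. Since $p^{1/R}=O(1)$, in both cases $d=O(n^{1-\xi_v-\delta})$ for some $\delta>0$. Standard concentration bounds \citep{ver} and a union bound over index sets show that, with probability tending to one,
\begin{equation}\label{rip}
\tfrac14n\,\bm v^\top\Sigma\bm v\leq\|X\bm v\|^2\leq4n\,\bm v^\top\Sigma\bm v\quad\text{for all $(d+1)$-sparse }\bm v,
\end{equation}
and $\max_{|\cF|\leq d+1}\|P_\cF\be\|=O(\sqrt{d\log p})=o(\zeta)$. The unit diagonal gives $\lambda_{\min}(\Sigma)\geq n^{-\xi_\lambda}$, so $\|\bb\|^2=O(n^{\xi_\lambda})$. Hence (A2) holds. If $v_j=1$, then $\bm v^\top\Sigma\bm v\geq\mathrm{var}(x_j|\bm x_{-j})$. So the square of the left side of \eqref{ident} is at least of order $n^{1-\xi_v}$, which dominates $G_0^2\zeta^2$. Corollary \ref{cor2} follows.

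For Proposition \ref{prop:stream}, round the entries of $X$ to multiples of $n^{-a}$, for a large constant $a$, and run DCS on the rounded matrix $\widetilde X$. Since $\lambda_{\min}(\Sigma)\geq n^{-\xi_\lambda}$, inequality \eqref{rip} holds for $\widetilde X$ with other constants. The bound on $\|P_\cF\be\|$ holds for any design independent of $\be$, and the additional error $(X-\widetilde X)\bb$ has norm $o(1)$. So the preceding argument applies.

The memory holds the members of $\cS$, their rounded columns and their times of entry. These take $O(nd\log n)$ bits. Together with the free information, they determine all releases and sweeps, and they allow $w_j$ to be recomputed when $X_j$ is read. Each test in Step 1 takes two passes. The first accumulates $\sum_{l\text{ live}}w_l\bm u_l\bm u_l^\top$, with the entries of each summand rounded to multiples of $1/(4np)$. This takes $O(n^2\log n)$ bits and determines all scores to within $1/4$. The second finds the first live $j$ with $|\bm u_j^\top Y|\geq\theta_h$ or with computed score at least $3/4$. This is an inexact selection step of the permitted kind. There are at most $2(d+J)=O(n)$ passes.
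\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Let $\gamma=1/n$, and let $z_k,e_k$, $1\leq k\leq t/2$, be independent standard normal variables. The active predictors are the pairs
\[x_{k,\pm}=\sqrt{1-\gamma^2}\,z_k\pm\gamma e_k,\]
with coefficients $\pm(\gamma\sqrt{2t})^{-1}$. The other predictors are independent standard normal. Then $y=\sqrt{2/t}\sum_ke_k+\epsilon$ has variance $2$. The eigenvalues of $\Sigma$ are $2\gamma^2$, $1$ and $2(1-\gamma^2)$, and $\beta_j^2\,\mathrm{var}(x_j|\bm x_{-j})=2(1-\gamma^2)/t\geq1/t$ for active $j$. Place the $x_{k,+}$ at uniformly random distinct positions in the first half of $\{1,\cdots,p\}$, and the $x_{k,-}$ likewise in the second half. It suffices to prove the bound on average over the positions.

The probability that $\TD$ contains no complete pair is
\[\prod_{j=0}^{t_d-1}\left(1-\frac j{t-j}\right)_+\leq\exp\left\{-\frac{t_d(t_d-1)}{2t}\right\}.\]
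Otherwise, consider the complete pair with the smallest label $k$. Condition on the labels of the unknown predictors, on the positions and columns of all other pairs, on the sample $\bm e\in\mathbb{R}^n$ of $e_k$, on $\be$, and on the random numbers of the screener. This fixes all the free information. In each half there remain $N=(p-t)/2+1\geq p/4$ positions. The hidden columns $U_+$ and $U_-$ occupy independent uniform positions $I_+$ and $I_-$ among these, and the other columns are independent with distribution $\nu=N(\bm0,I_n)$. Let $v_\pm$ be the total variation distance between $\nu$ and the conditional distribution $N(\pm\gamma\bm e,(1-\gamma^2)I_n)$ of $U_\pm$. The Kullback--Leibler divergence of the latter from $\nu$ has mean $-\frac n2\log(1-\gamma^2)\leq1/n$ over $\bm e$. Pinsker's inequality gives $\mathrm E(v_++v_-)\leq\sqrt{2/n}$.

Let $\Pi$ record the memory at the middle and at the end of each pass. It has $2rm$ bits and determines $\hS$. Each event $\{\Pi=\pi\}$ is a product $A_\pi^+\times A_\pi^-$ of conditions on the $N$ remaining columns of each half. Define a reference distribution $Q$ under which $(I_+,I_-,U_+,U_-)$ has its actual distribution, but the screener reads $2N$ independent columns from $\nu$ instead. Under $Q$, the position $I_+$ is independent of $\hS$, so $Q(I_+\in\hS)\leq d/N$.

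Let $f_\pi^\pm(i,\cdot)$ be the density, with respect to $\nu$, of the $i$-th column under $\nu^N(\cdot\,|A_\pi^\pm)$. By the product structure, the likelihood ratio of $(\Pi,I_+,I_-,U_+,U_-)$ between the actual distribution and $Q$ is $f_\Pi^+(I_+,U_+)f_\Pi^-(I_-,U_-)$. For $x,x'\geq0$ we have $(1-xx')_+\leq(1-x)_++(1-x')_+$. So the total variation distance between the two distributions is at most
\[\sum_\pm\mathrm E_Q\{1-f_\Pi^\pm(I_\pm,U_\pm)\}_+\leq\sum_\pm\bigg[v_\pm+\mathrm E_Q\,\frac1N\sum_{i=1}^N\int\{1-f_\Pi^\pm(i,\cdot)\}_+\,d\nu\bigg].\]
Since $\nu^N$ is a product measure, the divergences from $\nu$ of the $N$ marginals of $\nu^N(\cdot\,|A_\pi^\pm)$ sum to at most $-\log\nu^N(A_\pi^\pm)$. By the inequalities of Pinsker and Jensen, the average over $i$ above is at most $\{-\log\nu^N(A_\Pi^\pm)/(2N)\}^{1/2}$. Now $\nu^N(A_\pi^+)\nu^N(A_\pi^-)=Q(\Pi=\pi)$, and the entropy of $\Pi$ is at most $2rm$. Another application of Jensen's inequality bounds the total variation distance by $v_++v_-+\sqrt{2rm/N}$.

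Sure screening requires $I_+\in\hS$, which thus has conditional probability at most
\[d/N+v_++v_-+\sqrt{2rm/N}.\]
Averaging over the conditioning variables and using $N\geq p/4$ completes the proof.
\end{proof}

\end{document}
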